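# Strongly Pseudomonotone Regularization of Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Tikhonov regularization can destroy pseudomonotonicity. We construct a regularization that keeps this property and makes it strong. Let $F$ be continuous and pseudomonotone on a closed convex set $C\subseteq\mathbb R^n$ with nonempty interior, and let its variational inequality be solvable. We obtain continuous strongly pseudomonotone operators that depend continuously on $F$ and converge to $F$ uniformly on bounded sets. The unique solutions of their variational inequalities converge to the projection of a given point of $C$ onto the original solution set. A second construction is local and recovers this projection exactly. No regularization by strongly pseudomonotone operators is both local and continuous in $F$. If $C$ is compact and the modulus of continuity of $F$ is $o(\sqrt t)$, in particular if $F$ is Lipschitz, then $F$ is a uniform limit of strongly pseudomonotone polynomial maps.

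**Keywords** Variational inequality · Pseudomonotonicity · Tikhonov regularization · Bilevel problem · Shape-preserving approximation

**Mathematics Subject Classification** 47H05 · 47J20 · 49J40 · 41A29

## 1 Introduction

Regularization replaces a problem by nearby problems that are well posed. We study it for the variational inequality VI$(C,F)$:

$$\text{find } x\in C \text{ such that } \langle F(x),y-x\rangle\ge0\quad\forall y\in C. \tag{1.1}$$

Here $C\subseteq\mathbb R^n$ is closed and convex with nonempty interior, $F:C\to\mathbb R^n$ is continuous, and the solution set $S$ is nonempty. A guess $x^g\in C$ defines the bilevel problem

$$\min\{\|x-x^g\|:x\in S\}. \tag{1.2}$$

For monotone $F$, the Tikhonov operators $F+\varepsilon(I-x^g)$ have four properties. They are strongly monotone, they depend continuously on $F$, they converge to $F$, and the corresponding solutions converge to the solution $x^*$ of (1.2).

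Hao [8] proved that the last property survives for pseudomonotone $F$, answering a question in [6]; see also [9, 17]. The first property is lost. Tam, Yao and Yen [17, Counterexample 2.1] found a pseudomonotone $F$ for which no $F+\varepsilon I$, $\varepsilon>0$, is pseudomonotone. They asked why a pseudomonotone problem should be replaced by auxiliary problems that are not pseudomonotone. Khanh [13] examined the affine case, and Brito, Lara and Yuan [2] recently gave solvability results for the auxiliary problems. Dinh and Muu [5] responded to the question with algorithms that compute $x^*$ without solving these problems.

This leaves the underlying question: *can a pseudomonotone problem be regularized within its own class?* The class is not closed under addition, so neither the Tikhonov argument nor convolution applies directly. The closest approximation results that we know concern convex preferences [10, 16]. They rest on nested convex level sets, which a general pseudomonotone operator does not have.

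We answer the question affirmatively. For $F$ as above and pseudomonotone on $C$, we prove the following.

- There is a regularization with all four properties, with strong pseudomonotonicity in place of strong monotonicity (Theorem 3.1). For compact $C$, strongly pseudomonotone operators are therefore dense among the continuous pseudomonotone ones, and strict pseudomonotonicity is generic (Corollary 3.1).
- There is a local strongly pseudomonotone regularization, converging to $F$ in the interior of $C$, whose solution for one small $\varepsilon$ determines $x^*$ exactly (Theorem 3.2).
- Locality, continuous dependence on $F$ and strong pseudomonotonicity cannot hold together (Theorem 3.3). By the preceding results and Tikhonov's formula, any two of them can.
- If $C$ is compact and $F$ has modulus of continuity $o(\sqrt t)$, then $F$ is a uniform limit of strongly pseudomonotone polynomial maps (Theorem 4.1).

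These results are structural. The regularized operators are defined through auxiliary problems, and we do not claim a cheaper way to compute $x^*$. We also need pseudomonotonicity on all of $C$, whereas the algorithms of [5] need it only with respect to $S$.

## 2 Preliminaries

We write $B(x,r)$ for a closed ball, $P_K$ for the projection onto a nonempty closed convex set $K$, and $\mathrm{SOL}(K,F)$ for the solution set of VI$(K,F)$.

**Definition 2.1** An operator $F$ is *pseudomonotone* on $C$ if, for distinct $x,y\in C$,
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0 .$$
It is *strictly pseudomonotone* if the last inequality is always strict. It is *strongly pseudomonotone* with modulus $\gamma>0$ if the last zero can be replaced by $\gamma\|y-x\|^2$.

Let $\mathcal P$ be the set of operators $F:C\to\mathbb R^n$ such that

(A1) $F$ is continuous and pseudomonotone on $C$;

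(A2) $S=\mathrm{SOL}(C,F)$ is nonempty.

We give $\mathcal P$ the topology of uniform convergence on bounded subsets of $C$. A set $C$ without interior points can be treated in its affine hull, since the normal component of $F$ affects neither Definition 2.1 nor $S$.

The following facts are known.

**Lemma 2.1** ([6, Sects. 2.2, 2.3], [14, Theorem 2.1]) *Let $K$ be nonempty, closed and convex, and let $F$ be continuous on $K$.*

(i) *If $K$ is bounded, then $\mathrm{SOL}(K,F)\neq\emptyset$.*

(ii) *If $F$ is pseudomonotone, then $\mathrm{SOL}(K,F)=\{x\in K:\langle F(y),x-y\rangle\le0\ \forall y\in K\}$. In particular, this set is closed and convex.*

(iii) *If $F$ is strongly pseudomonotone, then $\mathrm{SOL}(K,F)$ is a singleton.*

As a substitute for level sets we use the closed convex sets
$$L(y):=\{y'\in K:\langle F(y),y'-y\rangle\le0\},\qquad y\in K .$$

**Lemma 2.2** *Let $F$ be continuous and pseudomonotone on $K$, and let $y,y'\in K$. Then*

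(i) *$L(y)$ contains $y$ and $\mathrm{SOL}(K,F)$;*

(ii) *$y'\in L(y)$ or $y\in L(y')$;*

(iii) *if $y\notin\mathrm{SOL}(K,F)$, then $\{w\in K:\langle F(y),w-y\rangle<0\}$ is dense in $L(y)$.*

*Proof* Assertions (i) and (ii) follow from pseudomonotonicity. In (iii) the indicated set contains a point $w$. It then contains $(1-\theta)y'+\theta w$ for all $y'\in L(y)$ and $0<\theta\le1$. □

We shall obtain strong pseudomonotonicity from inequalities of the form
$$\min\{\langle G(x),x'-x\rangle,\ \langle G(x'),x-x'\rangle\}\le-\gamma\|x-x'\|^2\quad\forall x,x'. \tag{2.1}$$
If (2.1) holds and $\lambda$ is a function with $\lambda\ge\lambda_0>0$, then $\lambda G$ is strongly pseudomonotone with modulus $\lambda_0\gamma$.

## 3 The regularizations and their convergence

Let $F\in\mathcal P$, $x^*=P_S(x^g)$ and $\Delta=\|x^*-x^g\|$. For the first construction we translate and dilate the variable so that $B(0,1)\subseteq C$.

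**Construction 1** Choose $\varepsilon\in(0,\frac12]$. Put $t=\varepsilon^4$, $K=C\cap B(0,1/\varepsilon)$ and $S_K=\mathrm{SOL}(K,F)$.

*Step 1.* Define
$$g(z)=\max_{y\in K}\langle F(y),z-y\rangle,\qquad \hat x=\operatorname{argmin}\{g(z)+\varepsilon^{10}\|z-x^g\|^2:z\in K\}.$$

*Step 2.* For $x\in\mathbb R^n$ and $v=(s,\tau,y,d)\in V:=[\varepsilon^2,1]\times[0,1]\times K\times K$, put
$$p=(1-\varepsilon)x+\varepsilon(1-s)\hat x,\qquad z=\tau y+(1-\tau)d,\qquad m=(1-\tau)g(d),$$
$$\varphi(x,v)=\frac{\|p-z\|^2+m}{t^2}+\varepsilon\Big(1+\frac1s\Big)\|x-\hat x\|^2 .$$
For a closed convex, possibly empty, set $L\subseteq K$, let
$$V_L=\{v\in V:\tau=0\text{ or }y\in L\},\qquad \Phi_L(x)=\min_{v\in V_L}\varphi(x,v).$$

*Step 3.* Find a pair $(L,v)$ that is *admissible at $x$*. This means that $v=(s,\tau,y,d)$ minimizes $\varphi(x,\cdot)$ on $V_L$ and that the pair has one of three types:

- (I) $L=\emptyset$ and $\varphi(x,v)\le1$;
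- (II) $L=L(y)$ and $\varphi(x,v)=1$;
- (III) $L=K$ and $\varphi(x,v)\ge1$.

*Step 4.* Set $G(x)=\nabla_x\varphi(x,v)$ and, for $x\in C$,
$$R_\varepsilon F(x)=\Big(\varepsilon^5+\frac{\|F(x)\|}{\varepsilon+\|G(x)\|}\Big)G(x).$$

Step 1 is Tikhonov regularization of the dual gap function, studied for monotone problems in [3]. It supplies a point near $x^*$, but no operator. The remaining steps attach a strongly convex function to each set $L(y)$ and, in type (II), differentiate one whose level surface passes through $x$. Any two points are comparable by Lemma 2.2(ii), and transitivity will not be needed. The variable $d$ removes the dependence on the direction of $F$ at its zeros. The variable $s$ keeps $z$ away from the boundary of $C$ while allowing the regularized solution to approach it.

**Remark 3.1** The function $g$ is convex, nonnegative on $K$, and zero on $S_K$. We use two operations on $V$.

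(i) *Mixing.* Given $v,v'\in V$ and $\theta\in[0,1]$, put $s_\theta=(1-\theta)s+\theta s'$ and $\tau_\theta=(1-\theta)\tau+\theta\tau'$. Choose $y_\theta\in[y,y']$ and $d_\theta\in[d,d']$ with
$$\tau_\theta y_\theta=(1-\theta)\tau y+\theta\tau'y',\qquad (1-\tau_\theta)d_\theta=(1-\theta)(1-\tau)d+\theta(1-\tau')d'.$$
The resulting $v_\theta$ lies in $V_L$ if $v,v'$ do. It satisfies $z_\theta=(1-\theta)z+\theta z'$ and $m_\theta\le(1-\theta)m+\theta m'$. Since $\|x-\hat x\|^2/s$ is jointly convex,
$$\varphi((1-\theta)x+\theta x',v_\theta)\le(1-\theta)\varphi(x,v)+\theta\varphi(x',v')-\varepsilon\theta(1-\theta)\|x-x'\|^2 .$$
Thus $\Phi_L-\varepsilon\|\cdot\|^2$ is convex. If $v$ attains $\Phi_L(x)$, the smooth function $\varphi(\cdot,v)$ touches $\Phi_L$ from above at $x$. Hence $\Phi_L$ is differentiable at $x$, and
$$\nabla\Phi_L(x)=\nabla_x\varphi(x,v). \tag{3.1}$$

(ii) *Exchange.* If $y\in S_K$, then $g(z)\le m$. Therefore $\bar v=(s,0,y,z)\in V_\emptyset$ satisfies $\varphi(x,\bar v)\le\varphi(x,v)$ and $\nabla_x\varphi(x,\bar v)=\nabla_x\varphi(x,v)$.

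**Lemma 3.1** *An admissible pair exists at every $x\in\mathbb R^n$, and $G(x)$ does not depend on its choice. Moreover, $G$ satisfies (2.1) with $\gamma=\varepsilon$.*

*Proof* A pair of type (I) or (III) exists unless $\Phi_K(x)<1<\Phi_\emptyset(x)$. In that case $W=\{v\in V:\varphi(x,v)\le1\}$ is nonempty and compact, and $\tau>0$ on $W$. Let $Y$ be the compact set of $y$-components of elements of $W$. It is convex, because under mixing $y_\theta$ runs through $[y,y']$. By exchange, $Y\cap S_K=\emptyset$.

Take $y\in\mathrm{SOL}(Y,F)$ and $v\in W$ with this $y$-component. Suppose that $\varphi(x,v')<1$ for some $v'\in V_{L(y)}$. Then $\tau'>0$, so $y'\in L(y)$. By Lemma 2.2(iii), a small change of $y'$ gives a point of $Y$ with $\langle F(y),y'-y\rangle<0$, which is impossible. Hence $(L(y),v)$ is admissible of type (II).

Now let $(L,v)$ and $(L',v')$ be admissible at $x$ and $x'$. After interchanging them if necessary,
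$$v'\in V_L\quad\text{and}\quad\varphi(x',v')\le\varphi(x,v). \tag{3.2}$$
Indeed, if the types differ, put the higher type first. If both are (I) or both are (III), put the larger value of $\varphi$ first. If both are (II), use Lemma 2.2(ii).

When $x=x'$, (3.2) shows that $v'$ also attains $\Phi_L(x)$, so the two gradients agree by (3.1). In general, (3.2) gives
$$0\ge\Phi_L(x')-\Phi_L(x)\ge\langle G(x),x'-x\rangle+\varepsilon\|x'-x\|^2. \qquad\square$$

**Lemma 3.2** *Fix $\varepsilon$. If $F_k\to F$ in $\mathcal P$ and $x_k\to x$, then the corresponding maps satisfy $G_k(x_k)\to G(x)$.*

*Proof* We have $g_k\to g$ uniformly on $K$, and hence $\hat x_k\to\hat x$. Thus $\varphi_k$ and $\nabla_x\varphi_k$ converge uniformly on compact subsets of $\mathbb R^n\times V$. Let $(L_k,v_k)$ be admissible for $F_k$ at $x_k$. It suffices to treat subsequences on which the type is constant and $v_k\to v$, and to show that $G(x)=\nabla_x\varphi(x,v)$.

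The conditions of types (I) and (III) pass to the limit. In type (II) we obtain $\varphi(x,v)=1$. We also obtain $\varphi(x,v')\ge1$ whenever $\tau'=0$ or $\langle F(y),y'-y\rangle<0$, since such a $v'$ lies in $V_{L_k}$ for large $k$. If $y\notin S_K$, Lemma 2.2(iii) shows that $(L(y),v)$ is admissible. If $y\in S_K$, exchange gives $\varphi(x,\bar v)\le1\le\Phi_\emptyset(x)$. Then $(\emptyset,\bar v)$ is admissible and has the same gradient. □

The main result is the following.

**Theorem 3.1** *Let $B(0,1)\subseteq C$ and $F\in\mathcal P$.*

(i) *$R_\varepsilon F$ is continuous and strongly pseudomonotone on $C$ with modulus $\varepsilon^6$. Hence VI$(C,R_\varepsilon F)$ has a unique solution $x_\varepsilon(F)$.*

(ii) *For fixed $\varepsilon$, the maps $F\mapsto R_\varepsilon F$ and $F\mapsto x_\varepsilon(F)$ are continuous on $\mathcal P$.*

(iii) *$x_\varepsilon(F)\to x^*$ as $\varepsilon\to0$.*

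(iv) *Let $\rho>0$, and let $\omega$ be the modulus of continuity of $F$ on $C\cap B(0,\rho+1)$. As $\varepsilon\to0$,*
$$\sup_{x\in C\cap B(0,\rho)}\|R_\varepsilon F(x)-F(x)\|=O(\varepsilon+\omega(\varepsilon)).$$

*Proof* Lemma 3.2 shows that $G$ is continuous and that $G_k\to G$ uniformly on bounded sets when $F_k\to F$. Together with Lemmas 3.1 and 2.1, this gives (i) and the first half of (ii).

Let $x=x_\varepsilon(F)$, and let $(L,v)$ be admissible at $x$. By (3.1), $x$ minimizes $\Phi_L$ on $C$, so
$$(x,v)\ \text{minimizes}\ \varphi\ \text{on}\ C\times V_L. \tag{3.3}$$
Since $\Phi_K(\hat x)=0$, type (III) is excluded. Consequently,
$$2\varepsilon\|x-\hat x\|^2\le\varphi(x,v)\le1. \tag{3.4}$$
Thus, if $F_k\to F$, the sequence $x_\varepsilon(F_k)$ is bounded. Each of its cluster points solves VI$(C,R_\varepsilon F)$, and (ii) follows.

From now on $\varepsilon$ is so small that $x^*\in K$. Then $x^*\in S_K$, and Step 1 gives
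$$g(\hat x)\le\varepsilon^{10}\Delta^2,\qquad\|\hat x-x^g\|\le\Delta.$$
By Lemma 2.1(ii), every cluster point of $\hat x$ as $\varepsilon\to0$ lies in $S$. Hence $\hat x\to x^*$.

If $s=\varepsilon^2$ in (3.3), then $\varphi(x,v)\le1$ gives $\|x-\hat x\|^2\le\varepsilon$. If $s>\varepsilon^2$, apply the mixing formulas to $v$ and $(0,0,y,\hat x)$. For small $\theta>0$ we have $v_\theta\in V_L$. At $x_\theta=(1-\theta)x+\theta\hat x$ we have $p_\theta-z_\theta=(1-\theta)(p-z)$, and therefore
$$\varphi(x_\theta,v_\theta)\le(1-\theta)\varphi(x,v)+\theta t^{-2}g(\hat x).$$
By (3.3), $\varphi(x,v)\le\varepsilon^2\Delta^2$. Then (3.4) gives $\|x-\hat x\|^2\le\varepsilon\Delta^2/2$. This proves (iii).

For (iv), let $x\in C\cap B(0,\rho)$ be arbitrary, and let $(L,v)$ be admissible at $x$. All estimates below are uniform in $x$ for small $\varepsilon$. Since $x,\hat x\in K$ and $B(0,1)\subseteq K$, we have $B(p,\varepsilon^3)\subseteq K$. The choice $s=\tau=1$, $y=(1-\varepsilon)x$ shows that $\Phi_K(x)\le2\varepsilon\|x-\hat x\|^2<1$. So the type is (I) or (II), and
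$$\|p-z\|\le t,\qquad m\le t^2,\qquad B(z,t)\subseteq K,\qquad\|z-x\|=O(\varepsilon).$$
Write $G(x)=e+b$, where
$$e=2(1-\varepsilon)t^{-2}(p-z),\qquad b=2\varepsilon(1+1/s)(x-\hat x).$$
Then $\varepsilon^5\|G(x)\|=O(\varepsilon)$. Put $\zeta=t+\omega(t)$.

*Case 1: type (I).* Here $g(z)=m\le t^2$, so $\langle F(z-tw),w\rangle\le t$ for every unit vector $w$. Thus $\|F(z)\|\le\zeta$. Since $\|R_\varepsilon F(x)\|\le\|F(x)\|+O(\varepsilon)$, the estimate follows.

*Case 2: type (II).* For $y'\in L(y)$, mix $v$ with $(s,1,y',d)$ and let $\theta\to0$. Minimality of $v$ gives
$$2\langle p-z,y'-z\rangle\le-m\le0\quad\forall y'\in L(y). \tag{3.5}$$
Taking $y'=x^*$ yields $m=O(\|p-z\|)$. So the first summand of $\varphi(x,v)$ is $O(\|e\|)$.

If $s<1$, then $\partial_s\varphi(x,v)\ge0$, which gives $\|x-\hat x\|^2/s^2\le2\|\hat x\|\|e\|$. Whether or not $s=1$, we therefore have $\|x-\hat x\|/s=O(1+\|e\|)$. It follows that $1=\varphi(x,v)=O(\|e\|+\varepsilon)$. Hence $\|e\|$ is bounded away from zero and $\|b\|=O(\varepsilon\|e\|)$. With $u=e/\|e\|$, we obtain
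$$R_\varepsilon F(x)=\|F(x)\|u+O(\varepsilon). \tag{3.6}$$

Let $w$ be a unit vector with $\langle u,w\rangle>0$, and put $z'=z+tw\in K$. By (3.5), $z'\notin L(y)$. Hence $y\in L(z')$, and
$$-t\langle F(z'),w\rangle=\tau\langle F(z'),y-z'\rangle+(1-\tau)\langle F(z'),d-z'\rangle\le m\le t^2 .$$
Thus $\langle F(z),w\rangle\ge-\zeta$, and by continuity this also holds when $\langle u,w\rangle=0$. So $\langle F(z),u\rangle\ge-\zeta$, and the component of $F(z)$ orthogonal to $u$ has norm at most $\zeta$. Therefore $\big\|F(z)-\|F(z)\|u\big\|\le4\zeta$. Combining this with (3.6) and $\|F(z)-F(x)\|=O(\omega(\varepsilon))$ proves (iv). □

For Lipschitz $F$, the error in (iv) is $O(\varepsilon)$, as it is for Tikhonov's operator. For bounded $C$, the iteration $x^{k+1}=P_C(x^k-\lambda_kR_\varepsilon F(x^k))$ converges to $x_\varepsilon(F)$ whenever $0<\lambda_k\to0$ and $\sum\lambda_k=\infty$ [12, Theorem 4.5].

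**Corollary 3.1** *Let $C$ be compact. Then $\mathcal P$ is completely metrizable, the strongly pseudomonotone operators are dense in $\mathcal P$, and the strictly pseudomonotone ones form a dense $G_\delta$ set. In particular, for generic $F\in\mathcal P$, the problem VI$(K,F)$ has exactly one solution for every nonempty closed convex $K\subseteq C$.*

*Proof* Assumption (A2) is now automatic. In the Banach space of continuous maps on $C$, consider the maps $F$ for which some $x,y$ satisfy $\langle F(x),y-x\rangle\ge0$ and $\langle F(y),y-x\rangle\le-1/k$. They form a closed set, and the union of these sets over $k$ is the complement of $\mathcal P$. So $\mathcal P$ is a $G_\delta$ set and is completely metrizable.

Density follows from Theorem 3.1. Strict pseudomonotonicity is the intersection over $k$ of the open conditions
$$\min\{\langle F(x),y-x\rangle,\langle F(y),x-y\rangle\}<0\quad\text{whenever }\|x-y\|\ge1/k.$$
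These conditions exclude two distinct solutions on any $K$. □

Construction 1 uses values of $F$ far from $x$. The next construction does not. It uses an analogue for variational inequalities of the ball-proximal step in [7], with a radius that varies with $x$. No normalization of $C$ is needed, and the sets $L(y)$ now refer to $K=C$.

**Construction 2** Choose $\varepsilon>0$ and let $x\in C$.

*Step 1.* If $\varepsilon\|x-x^g\|^2\ge1$, put $J(x)=x$. Otherwise put $r(x)=\varepsilon\sqrt{1-\varepsilon\|x-x^g\|^2}$, and let $J(x)$ be the projection of $x$ onto $\mathrm{SOL}(C\cap B(x,r(x)),F)$.

*Step 2.* Set
$$Q(x)=x-J(x)+\varepsilon^3(x-x^g),\qquad T_\varepsilon F(x)=\big(1+\|F(x)\|/\varepsilon\big)Q(x).$$

Clearly $T_\varepsilon F(x)$ depends only on the restriction of $F$ to $C\cap B(x,\varepsilon)$.

**Theorem 3.2** *Let $F\in\mathcal P$.*

(i) *$Q$ is $\frac12$-Hölder on bounded subsets of $C$. Both $Q$ and $T_\varepsilon F$ are strongly pseudomonotone with modulus $\varepsilon^3/2$.*

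(ii) *If $\varepsilon\Delta^2\le1$, the unique solution of VI$(C,T_\varepsilon F)$ is $(x^*+\varepsilon^3x^g)/(1+\varepsilon^3)$.*

(iii) *$T_\varepsilon F\to F$ uniformly on compact subsets of $\operatorname{int}C$ as $\varepsilon\to0$.*

*Proof* For nonempty closed convex $L\subseteq C$, put
$$\Psi_L(x)=\tfrac12\big(\operatorname{dist}(x,L)^2+\varepsilon^3\|x-x^g\|^2-\varepsilon^2\big).$$
We claim that $y=J(x)$ equals $P_L(x)$ for a set $L$ of one of three types:

- (I) $L=S$ and $\Psi_L(x)\le0$;
- (II) $L=L(y)$, $y\notin S$ and $\Psi_L(x)=0$;
- (III) $L=C$ and $\Psi_L(x)\ge0$.

The first case of Step 1 gives (III). In the second case, suppose first that $B(x,r(x))$ meets $S$. Then $P_S(x)$ solves the problem in Step 1, and every solution in the open ball belongs to $S$. This gives (I). If the ball misses $S$, then $y\notin S$, and by Lemma 2.2(iii) the open ball misses $L(y)$. This gives (II).

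Take $x,x'$ with corresponding sets $L,L'$. As in (3.2), after an interchange we have $J(x')\in L$ and $\Psi_{L'}(x')\le\Psi_L(x)$. Put $e=x-J(x)$ and $e'=x'-J(x')$. The projection inequality gives $\langle e,J(x')-J(x)\rangle\le0$. Expanding the squares, we find
$$0\ge\Psi_{L'}(x')-\Psi_L(x)\ge\langle Q(x),x'-x\rangle+\tfrac12\|e'-e\|^2+\tfrac{\varepsilon^3}2\|x'-x\|^2 .$$
Since $Q$ is bounded on bounded sets, this proves (i).

The point $x$ in (ii) lies on $[x^*,x^g]$, so $P_S(x)=x^*$. Also $2\Psi_S(x)=\varepsilon^3\Delta^2/(1+\varepsilon^3)-\varepsilon^2<0$. Hence $J(x)=x^*$ and $Q(x)=0$, proving (ii).

Finally, let $x$ range over a compact subset of $\operatorname{int}C$, and let $\varepsilon$ be small. Then type (III) does not occur, $\|y-x\|\le\varepsilon$, and $y\in\operatorname{int}C$. In type (I) we have $F(y)=0$ and $Q(x)=O(\varepsilon)$, so $F(x)$ and $T_\varepsilon F(x)$ are uniformly small. In type (II), $L(y)$ coincides near $y$ with a halfspace, so
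$$x-y=r(x)\,F(y)/\|F(y)\|. \tag{3.7}$$
Thus $T_\varepsilon F(x)=\|F(x)\|F(y)/\|F(y)\|+O(\varepsilon)$. Uniform continuity gives (iii). □

The advantages of the two constructions cannot be combined.

**Theorem 3.3** *Suppose that each $A_\varepsilon$ assigns to every $F\in\mathcal P$ a pseudomonotone operator $A_\varepsilon F$ on $C$, and that*

(a) *$A_\varepsilon F(x)\to F(x)$ as $\varepsilon\to0$, for all $F\in\mathcal P$ and $x\in\operatorname{int}C$;*

(b) *$A_\varepsilon F(x)$ depends only on the restriction of $F$ to $C\cap B(x,\delta_\varepsilon)$, where $\delta_\varepsilon\to0$;*

(c) *$F\mapsto A_\varepsilon F(x)$ is continuous on $\mathcal P$ for all $\varepsilon$ and $x$.*

*Then, for the zero operator, VI$(C,A_\varepsilon0)$ has more than one solution for all small $\varepsilon$. In particular, $A_\varepsilon0$ is not strictly pseudomonotone.*

*Proof* Fix $x\in\operatorname{int}C$ and $\delta>0$ with $B(x,2\delta)\subseteq C$. Let $w$ be one of the $2n$ signed coordinate vectors. Put $y=x+\delta w$ and $F(z)=z-x-2\delta w$. For small $\varepsilon$ we have $\delta_\varepsilon<\delta/3$ and, by (a), $\langle A_\varepsilon F(y),x-y\rangle>0$.

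Choose a positive continuous function $\lambda_k$ equal to $1$ on $B(y,\delta/3)$ and to $1/k$ on $B(x,\delta/3)$. Then $\lambda_kF\in\mathcal P$. By (b), the pseudomonotone operator $A_\varepsilon(\lambda_kF)$ takes the value $A_\varepsilon F(y)$ at $y$ and the value $A_\varepsilon(F/k)(x)$ at $x$. Hence $\langle A_\varepsilon(F/k)(x),w\rangle\le0$, and (c) gives $\langle A_\varepsilon0(x),w\rangle\le0$.

Using all $2n$ vectors $w$, we get $A_\varepsilon0(x)=0$ for small $\varepsilon$. Apply this to two distinct interior points. □

## 4 Polynomial approximation

We now smooth the operator $Q$ of Construction 2. We use a first-order condition of the kind studied in [11]:
$$x\in C,\quad\|v\|=1,\quad\langle H(x),v\rangle=0\quad\Longrightarrow\quad\langle DH(x)v,v\rangle>0. \tag{4.1}$$

**Lemma 4.1** *Let $C$ be compact, and let $H$ be of class $C^1$ near $C$ and satisfy (4.1). Then $H$ is strongly pseudomonotone on $C$. Condition (4.1) persists under small $C^1$ perturbations and under multiplication by positive $C^1$ functions.*

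*Proof* By compactness there is $c>0$ such that $\langle DH(x)v,v\rangle\ge c$ whenever $x\in C$, $\|v\|=1$ and $|\langle H(x),v\rangle|\le c$. This gives persistence under perturbations. The product rule gives persistence under multiplication.

Along a segment in $C$, the function $f(\theta)=\langle H(x+\theta v),v\rangle$ satisfies $f'\ge c$ whenever $|f|\le c$. So $f(0)\ge0$ implies $f(\theta)\ge c\min\{\theta,1\}\ge c\theta/\max\{1,\operatorname{diam}C\}$ for $\theta\ge0$. □

Fix a smooth even probability density $k_1$ supported in $B(0,\frac12)$. A subscript $\delta$ on a map denotes convolution with $\delta^{-n}k_1(\cdot/\delta)$. The next lemma measures the loss caused by convolution. Its proof borrows the kinetic variable of scalar conservation laws [15] and the idea of a quadratic commutator estimate [4].

**Lemma 4.2** *Let $Q$ be continuous and strongly pseudomonotone with modulus $\gamma$ on $B(x,\delta)$. Put $\Omega=\operatorname{diam}Q(B(x,\delta))$ and $b_0=\|Q_\delta(x)\|$, and assume $b_0>2\Omega$. Then every unit vector $v\perp Q_\delta(x)$ satisfies*
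$$\langle DQ_\delta(x)v,v\rangle\ge\frac{2\gamma}3-\frac{4\|\nabla k_1\|_{L^1}\,\Omega^2}{\delta\,b_0}.$$

*Proof* Put $\nu=Q_\delta(x)/b_0$, $a=\langle Q,v\rangle$, $b=\langle Q,\nu\rangle$ and $f=a/b$. On the ball we have $|a|\le\Omega$, $|b-b_0|\le\Omega$ and $|f|\le2\Omega/b_0<1$. Let $k(z)=\delta^{-n}k_1((z-x)/\delta)$ and $\gamma'=2\gamma/(3b_0)$.

Note that $\langle Q,v-\xi\nu\rangle=b(f-\xi)$. For $z\in\operatorname{supp}k$, $|\xi|\le2$ and small $\theta>0$, strong pseudomonotonicity therefore gives
$$f(z)\ge\xi\ \Longrightarrow\ f(z+\theta(v-\xi\nu))\ge\xi+\gamma'\theta .$$
Integrating and changing variables for each $\xi$, we obtain
$$\int\!\!\int_{-2}^{f(z)}k(z)\,d\xi\,dz\le\int\!\!\int_{-2}^{f(z)-\gamma'\theta}k(z-\theta(v-\xi\nu))\,d\xi\,dz .$$
Equality holds at $\theta=0$. Differentiating there and using $\int\nabla k=0$, we get
$$-\int f\,\partial_vk\ge\gamma'-\tfrac12\int f^2\,\partial_\nu k .$$
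Finally, $\langle DQ_\delta(x)v,v\rangle=-\int a\,\partial_vk$ and $a=b_0f+(b-b_0)f$. The bounds on $f$ and $b-b_0$ give the result. □

**Theorem 4.1** *Let $C$ be compact, and let $F\in\mathcal P$ have modulus of continuity $\omega(t)=o(\sqrt t)$ as $t\to0$. Then $F$ is the uniform limit on $C$ of polynomial maps that are strongly pseudomonotone on $C$.*

*Proof* *Step 1: reduction.* Compose $F$ with a contracting homothety close to the identity and centred at an interior point of $C$. We may thus assume that $F$ satisfies the hypotheses on a compact convex set $C_1$ with $C\subset\operatorname{int}C_1$. Translate so that $0\in S:=\mathrm{SOL}(C_1,F)$. Choose compact sets $U',U$ with $C\subset\operatorname{int}U'$, $U'\subset\operatorname{int}U$ and $U\subset\operatorname{int}C_1$.

Apply Construction 2 on $C_1$ with $x^g=0$. Fix $\varepsilon$ so small that $T_\varepsilon F$ is as close to $F$ on $C$ as desired, and that $r(x)\ge\varepsilon/2$ and $B(x,2\varepsilon)\subseteq C_1$ for $x\in U$.

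It suffices to find a smooth $H$ satisfying (4.1) and a positive continuous function $\mu$ such that $H/\mu$ is arbitrarily close to $Q$ on $C$. Indeed, $F$ is then close to a positive continuous multiple of $H$. We approximate this multiplier by a positive smooth function, approximate the product in $C^1$ by a polynomial map, and apply Lemma 4.1.

*Step 2: regularity of $Q$.* Put $\gamma=\varepsilon^3/2$ and $\Psi=\Psi_S$. Then $\Psi(0)=-\varepsilon^2/2$, the gradient $\nabla\Psi$ is Lipschitz, and $\Psi-\gamma\|\cdot\|^2$ is convex. Since $Q(0)=0$, we have $\|Q(x)\|\ge\gamma\|x\|$.

On $C_1\cap\{\Psi\le0\}$ we have $Q=\nabla\Psi$. If $\Psi(x)>0$, convexity shows that the segment $[0,x]$ meets this set within distance $O(\Psi(x))$ of $x$. By Theorem 3.2(i),
$$\|Q(x)-\nabla\Psi(x)\|=O(|\Psi(x)|^{1/2})\quad\text{on }C_1. \tag{4.2}$$

We claim that $Q$ has modulus of continuity $o(\sqrt t)$ on every compact set $X\subseteq U\cap\{\Psi>0\}$. On $X$, (3.7) holds. Near the compact set $J(X)$, the field $F/\|F\|$ has modulus $o(\sqrt t)$. Let $x,x'\in X$ and $t=\|x-x'\|$, and write (3.7) as $x=y+ru$ and $x'=y'+r'u'$. Then $r'-r=O(t)$ and, by Theorem 3.2(i), $u'-u=O(\sqrt t)$. Hence
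$$\langle u,y'-y\rangle=\langle u,x'-x\rangle-(r'-r)+\tfrac{r'}2\|u'-u\|^2=O(t).$$
Put $y''=y'-\langle u,y'-y\rangle u$ and $u''=F(y'')/\|F(y'')\|$. Then $u''=u'+o(\sqrt t)$ and $y''-y=-r(u'-u)+O(t)$. Since $\langle u,y''-y\rangle=0$, pseudomonotonicity gives
$$0\le\langle u''-u,y''-y\rangle=-r\|u'-u\|^2+o(t).$$
These estimates are uniform on $X$. As $Q(x)=ru+\varepsilon^3x$, the claim follows.

*Step 3: convolution.* There is $A\ge0$ with the following property. Let $0<\sigma\le\varepsilon^2/2$, and let $\delta$ be sufficiently small in terms of $\sigma$. Then, for $z\in U'$ and $w\perp Q_\delta(z)$,
$$\langle DQ_\delta(z)w,w\rangle\ge\begin{cases}\frac\gamma2\|w\|^2&\text{if }|\Psi(z)|\ge\sigma/2,\\ -A\|w\|^2&\text{otherwise.}\end{cases} \tag{4.3}$$
Indeed, where $\Psi(z)\le-\sigma/2$ we have $DQ_\delta(z)=D^2\Psi_\delta(z)\succeq2\gamma I$. Elsewhere $\Psi(z)\ge-\varepsilon^2/4$, so $\|z\|$ and $\|Q_\delta(z)\|$ have positive lower bounds independent of $\sigma$. Lemma 4.2 applies there with $\Omega^2=O(\delta)$. Where $\Psi(z)\ge\sigma/2$, Step 2 improves this to $\Omega^2=o(\delta)$.

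*Step 4: correction near $\{\Psi=0\}$.* We remove the remaining loss by a radial change of variables with a logarithmic cutoff. A similar cutoff is used for open differential relations in [1].

Put $c_0=\varepsilon^2/4$ and $M=(2A+1)/(2\gamma c_0)$. Let $\alpha>0$ be small. Since $\int_0^\alpha dt/t=\infty$, there are $\sigma\in(0,\alpha)$ and a smooth odd function $h$ such that
$$0\le h'\le M,\qquad h'=M\text{ on }[-\sigma,\sigma],\qquad h'=0\text{ outside }[-\alpha,\alpha],\qquad|t\,h''(t)|\le\alpha .$$
Take $\delta\le\sigma$ so small that (4.3) holds and $|\Psi_\delta-\Psi|\le\sigma/2$ on $C$. From now on, the constants in $O(\cdot)$ are independent of $\alpha,\sigma,\delta$, and $h,h',h''$ are evaluated at $\Psi_\delta(x)$.

Define $\Lambda(x)=(1+h)x$. Since $|h|\le M\alpha$, we have $\Lambda(C)\subset\operatorname{int}U'$ for small $\alpha$. With $\Gamma=Q_\delta(\Lambda(x))$, set
$$H(x)=D\Lambda(x)^{\mathsf T}\Gamma=(1+h)\Gamma+h'\langle\Gamma,x\rangle\nabla\Psi_\delta(x).$$

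Let $x\in C$ and $\psi=|\Psi_\delta(x)|$. If $\psi\le\alpha$, then (4.2), the Hölder continuity of $Q$ and $|h|\le M\psi$ give
$$\beta:=\|\Gamma-\nabla\Psi_\delta(x)\|=O(\sqrt{\psi+\delta}). \tag{4.4}$$
Since $\langle\nabla\Psi(x),x\rangle\ge\Psi(x)-\Psi(0)$, it follows that $\langle\Gamma,x\rangle\ge c_0$ at such points when $\alpha$ is small. Hence $\mu:=1+h'\langle\Gamma,x\rangle\ge1$ on $C$, and $H/\mu=Q+O(\sqrt\alpha)$ on $C$.

It remains to verify (4.1). Let $v$ be a unit vector orthogonal to $H(x)$. Put $\xi=\langle\nabla\Psi_\delta(x),v\rangle$ and $w=D\Lambda(x)v=(1+h)v+h'\xi x$. Then $\langle\Gamma,w\rangle=0$, and differentiation gives
$$\langle DH(x)v,v\rangle=\langle DQ_\delta(\Lambda(x))w,w\rangle+\big(h''\xi^2+h'\langle D^2\Psi_\delta(x)v,v\rangle\big)\langle\Gamma,x\rangle+2h'\xi\langle\Gamma,v\rangle. \tag{4.5}$$

If $\Psi_\delta(x)>\sigma$, then $x\in[0,\Lambda(x)]$, so convexity gives $\Psi(\Lambda(x))\ge\Psi(x)\ge\sigma/2$. If $\Psi_\delta(x)<-\sigma$, then $\Lambda(x)\in[0,x]$, so $\Psi(\Lambda(x))\le-\sigma/2$. Thus the first line of (4.3) applies at $\Lambda(x)$ whenever $\psi>\sigma$. For $\psi>\alpha$, only the first term of (4.5) is present, and it is positive.

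Suppose that $\psi\le\alpha$. The relation $\langle\Gamma,w\rangle=0$ shows that $\xi\langle\Gamma,v\rangle\le0$. The two factors differ by at most $\beta$, so each has absolute value at most $\beta$. Consequently $\|w\|=1+O(\sqrt\alpha)$, and the last term of (4.5) is $O(\alpha)$. Also $h''=0$ unless $\psi\ge\sigma\ge\delta$, so (4.4) gives $h''\xi^2=O(\alpha)$. Therefore
$$\langle DH(x)v,v\rangle\ge\langle DQ_\delta(\Lambda(x))w,w\rangle+2\gamma c_0h'-O(\alpha).$$
If $\psi>\sigma$, the right-hand side is at least $\frac\gamma2\|w\|^2-O(\alpha)$. If $\psi\le\sigma$, it is at least $2A+1-A\|w\|^2-O(\alpha)$. Both bounds are positive for small $\alpha$, which proves (4.1). □

**Remark 4.1** The hypothesis $\omega(t)=o(\sqrt t)$ enters only through the claim in Step 2. For merely continuous $F$, Theorem 3.1 gives continuous strongly pseudomonotone approximations. We do not know whether polynomial ones always exist.
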